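# An elementary proof of the minimax bounds for low-rank multinomial distributions

Claude

*Autonomous unpublished manuscript*

Let $X\in\mathbb R^{k\times d}$ be the softmax of a matrix of rank at most $r$. Rathnashyam, Mohammadi Amiri and Gittens place the minimax total variation error of estimating $X$ from $n$ samples between $\Omega(\sqrt{r(k+d)/n})$ and $O(\sqrt{r(k+d)\log(k+d)/n})$. We give short proofs of both bounds, quoting only Hoeffding's inequality. The lower bound is one application of Cauchy–Schwarz. The upper bound is a union bound over a family of sets, which we count by polynomial interpolation. It holds with constant $4$, for every $n$, with no restriction on the size of the entries. The same proofs cover probability matrices that themselves have low rank.

## 1 Introduction

A common model for co-occurrence data assigns to the pair $(i,j)$ the probability

$$f(H)_{i,j}=\frac{\exp(H_{i,j})}{Z(H)},\qquad Z(H)=\sum_{i=1}^k\sum_{j=1}^d\exp(H_{i,j}),$$

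where $\operatorname{rank}(H)\le r$. The main result of [RAG] (Theorems 6 and 8, restated there as Theorems 21 and 22) says that, up to a logarithm, learning $f(H)$ is as hard as learning a distribution on $r(k+d)$ points. The upper bound in [RAG] goes through the error in the logits $H$. It therefore needs a curvature estimate for the likelihood, and with it a bound on the entries of $H$.

We avoid estimating the logits. The total variation distance between $f(H)$ and $f(H')$ is attained on the set where the first is larger. This is a threshold set of the matrix $H-H'$, which has rank at most $2r$. There are few such sets, so a small sample estimates all of their probabilities at once.

**Contributions.**

1. We prove the lower bound without a packing set, the Gilbert–Varshamov bound or Fano's inequality.
2. We prove the upper bound without matrix concentration, nuclear norms, optimality conditions or curvature estimates. The counting lemma that replaces them is proved from scratch.

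**Implications.** The regularity assumptions and the sample size condition of [RAG] can be dropped, and its two low-rank models need only one argument. As a supplement, we show that two classical theorems remove the logarithm from the upper bound. The main proofs do not use them.

### 1.1 Applications

- **Word co-occurrence.** Word frequencies are far from uniform. The upper bound applies however small the rarest probabilities are.
- **Contingency tables.** The upper bound for low-rank tables allows a few rows or columns to carry most of the mass.

### 1.2 Roadmap

Section 2 fixes notation and discusses earlier work. Section 3 states the lower bound (Theorem 1) and the upper bound (Theorem 2). Their complete proofs consist of Section 4.3 and Appendix A.1. Appendix A.2 removes the logarithm, and Appendix B states the quoted results.

## 2 Background and related works

### 2.1 Probability theory preliminary

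Write $[k]=\{1,\dots,k\}$. Logarithms are natural. A *probability matrix* has nonnegative entries that sum to one. For $A\subseteq[k]\times[d]$, put $P(A)=\sum_{(i,j)\in A}P_{i,j}$. Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm and $\|\cdot\|_{\mathrm{TV}}=\frac12\|\cdot\|_1$. Probability matrices $P,Q$ satisfy

$$\|P-Q\|_{\mathrm{TV}}=\max_A|P(A)-Q(A)|. \tag{1}$$

The maximum is attained at $\{(i,j):P_{i,j}>Q_{i,j}\}$ and at its complement.

### 2.2 Linear algebra preliminary

A $k\times d$ matrix of rank at most $2r$ can be written as $UV^\top$ with $U\in\mathbb R^{k\times 2r}$ and $V\in\mathbb R^{d\times 2r}$. The polynomials in $N$ variables of degree less than $L$ in each variable form a space of dimension $L^N$. An $\ell_1$ ball of radius $R$ in $\mathbb R^m$ has volume $(2R)^m/m!\le(2eR/m)^m$.

### 2.3 Learning theory preliminary

An estimator $\hat X$ maps the sample to a $k\times d$ matrix. As in [RAG], the bounds hold in probability. A lower bound gives, for each estimator, a member of the model on which the error is large with probability at least $1/2$. An upper bound gives one estimator whose error is small, with at least that probability, on each member.

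### 2.4 Related works

The softmax result is due to [RAG], whose estimator is nuclear norm penalized maximum likelihood. For probability matrices of low rank, Jain and Orlitsky [JO20] and Chhor, Klopp and Tsybakov [CKT24] give lower bounds, together with efficient spectral estimators that match them up to logarithms.

Our estimator is a form of the minimum distance estimator of Yatracos [Yat85, DL01]. The closest use of it that we know is by Devroye, Mehrabian and Reddad [DMR20], who also take logarithms to identify the test sets, for Gaussian and Ising models. Their log-densities lie in a small linear space, whereas low-rank matrices span all of $\mathbb R^{k\times d}$. Counting sign patterns of low-rank matrices goes back to Alon, Frankl and Rödl [AFR85]. Srebro, Alon and Jaakkola [SAJ04] combine such a count with a union bound to analyze collaborative filtering.

Those counts rest on theorems of real algebraic geometry [Mil64, War68], and quoting one would leave the main difficulty inside the citation. We instead prove a weaker count, Lemma 4, which suffices. Placing a critical point in each sign region is a classical idea; see [RW24] for a recent version. The linear independence step is modeled on the count of *zero* patterns by Rónyai, Babai and Ganapathy [RBG01], and is related to elementary Bézout-type bounds such as Wooley's [Woo96]. We connect the two ideas by using a whole grid of Gaussian weights, which removes the need for Bézout's theorem and for general position. We have not seen this step elsewhere.

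Replacing packings by volumes in lower bounds appears in Duchi and Wainwright [DW13]. Our Cauchy–Schwarz step is an instance of the $\chi^2$ method of Chen, Guntuboyina and Zhang [CGZ16]. Perturbing the uniform distribution in opposite pairs is standard; see [Pan08].

## 3 Model classes and observation model

By transposing, assume $k\le d$. Throughout, $1\le r\le k$, $d\ge2$ and $n\ge1$, and we write

$$s=k+d.$$

### 3.1 Observation model

The sample consists of $n$ independent pairs in $[k]\times[d]$, drawn from an unknown probability matrix $X$. Let $Y$ be the matrix of empirical frequencies, so that $Y(A)$ is the fraction of the sample that lies in $A$.

### 3.2 Model classes and main results

**(M1) Low-rank probability matrix.** Let $\mathcal R$ be the set of probability matrices of rank at most $r$.

**(M2) Low-rank underlying softmax.** Let $\mathcal S=\{f(H):\operatorname{rank}(H)\le r\}$. For $0<B\le\infty$, define the subclass

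$$\mathcal S_B=\Big\{f(H):\ \operatorname{rank}(H)\le r,\ \ \sum\nolimits_{i,j}H_{i,j}=0,\ \ \max\nolimits_{i,j}|H_{i,j}|\le B\Big\}.$$

**Theorem 1.** *Let $0<B\le\infty$ and $b=\tanh(B/2)$, with $b=1$ if $B=\infty$. For every estimator $\hat X$ there is an $X\in\mathcal S_B\cap\mathcal R$ such that*

$$\|\hat X-X\|_{\mathrm{TV}}\ge\frac1{900}\min\left\{b,\ \sqrt{\frac{r(k+d)}{n}}\right\}$$

*with probability at least $1/2$.*

A truncation of this kind is necessary, and is implicit in [RAG], because distributions are at distance at most one. It is inactive once $n\ge r(k+d)/b^2$.

**Theorem 2.** *Let $\mathcal P$ be a nonempty subset of $\mathcal S$, or a nonempty subset of $\mathcal R$. There is an estimator $\hat X$ with values in $\mathcal P$ such that, for every $X\in\mathcal P$,*

$$\|\hat X-X\|_{\mathrm{TV}}\le4\sqrt{\frac{r(k+d)\log(k+d)}{n}}$$

*with probability at least $1-2(k+d)^{-2r(k+d)}$.*

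For (M2), these statements contain Theorems 6, 8, 21 and 22 of [RAG]. Since $\hat X\in\mathcal P$, the estimate has the form $f(\hat H)$ with $\hat H$ in the parameter set. For (M1), they contain Theorems 4, 5, 18 and 19 of [RAG].

The following supplement shows that the lower bound has the exact order, which settles the statistical part of a question in [RAG, Section 5].

**Proposition 3.** *For $\mathcal P$ as in Theorem 2, some estimator satisfies $\mathbf E\|\hat X-X\|_{\mathrm{TV}}\le C\sqrt{r(k+d)/n}$ for all $X\in\mathcal P$, where $C$ is an absolute constant.*

## 4 Proofs of main results

### 4.1 Lower bound overview

We perturb the uniform distribution using only $r$ distinct rows, so that both the matrix and its entrywise logarithm have rank at most $r$. The perturbations fill a cube whose dimension has order $rs$. Any one estimate is accurate on an exponentially small fraction of this cube, and the likelihood ratio is too small to compensate.

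### 4.2 Upper bound overview

We find $s^{6rs}$ or fewer sets that realize the maximum in Equation (1) for all pairs in the model. The estimator is any member of the model that nearly agrees with the data on these sets.

### 4.3 Low-rank softmax and low-rank probability matrices

**Proof of Theorem 1.** *Construction.* Put

$$m=r\lfloor d/2\rfloor\ge rd/3\ge rs/6,\qquad \varepsilon=\min\{b,\sqrt{m/n}\}.$$

Let $\theta$ range over the $m$-dimensional cube $T=(-\varepsilon,\varepsilon)^{r\times\lfloor d/2\rfloor}$, and denote its rows by $\theta_1,\dots,\theta_r$. Let $W_\theta\in\mathbb R^{k\times d}$ have $i$th row $(\theta_a,-\theta_a)$, where $a\equiv i\pmod r$, followed by a zero if $d$ is odd. Define the probability matrix

$$(X_\theta)_{i,j}=\frac{1+(W_\theta)_{i,j}}{kd}.$$

Let $H$ be the entrywise logarithm of $X_\theta$ with its average entry subtracted. Then $f(H)=X_\theta$, the entries of $H$ sum to zero, and $|H_{i,j}|\le\log\frac{1+\varepsilon}{1-\varepsilon}\le B$. Both $X_\theta$ and $H$ have at most $r$ distinct rows, so $X_\theta\in\mathcal S_B\cap\mathcal R$.

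Each entry of $\theta$ is used at least $2\lfloor k/r\rfloor\ge k/r$ times in $W_\theta$. Hence

$$\|X_\theta-X_{\theta'}\|_{\mathrm{TV}}\ge\frac{\|\theta-\theta'\|_1}{2rd}\ge\frac{\|\theta-\theta'\|_1}{6m}. \tag{2}$$

Let $\mathbf E_0$ denote expectation over a sample from the uniform distribution $X_0$. Let $L_\theta$ be the likelihood ratio of the sample under $X_\theta$ against $X_0$. Since the entries of $W_\theta$ sum to zero,

$$\mathbf E_0L_\theta^2=\Big(\frac1{kd}\sum\nolimits_{i,j}\big(1+(W_\theta)_{i,j}\big)^2\Big)^n\le(1+\varepsilon^2)^n\le e^m. \tag{3}$$

*Probability of success.* Let $I_\theta$ be the indicator of the event $\|\hat X-X_\theta\|_{\mathrm{TV}}\le\varepsilon/360$, and let $\mathbf E_\theta$ denote the uniform average over $T$. Fix the sample. By Equation (2), any two parameters with $I_\theta=1$ are within $\ell_1$ distance $m\varepsilon/30$. They therefore all lie in one $\ell_1$ ball of that radius, and

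$$\mathbf E_\theta I_\theta\le\frac{(2e\varepsilon/30)^m}{(2\varepsilon)^m}=(e/30)^m.$$

By Cauchy–Schwarz and Equation (3), the average probability of success is

$$\mathbf E_\theta\mathbf E_0[L_\theta I_\theta]\le\big(\mathbf E_\theta\mathbf E_0L_\theta^2\big)^{1/2}\big(\mathbf E_0\mathbf E_\theta I_\theta\big)^{1/2}\le(e^2/30)^{m/2}<\tfrac12 .$$

So for some $\theta$ the error under $X_\theta$ exceeds $\varepsilon/360$ with probability at least $1/2$. The theorem follows because $m\ge rs/6$ and $360\sqrt6<900$. ■

The upper bound uses one lemma, which is proved in Appendix A.1.

**Lemma 4.** *Let $p_1,\dots,p_\ell$ be real polynomials in $N$ variables whose product $F$ has degree at most $D$ in each variable. On $\{x\in\mathbb R^N:F(x)\ne0\}$, the vector $(\operatorname{sign}p_1(x),\dots,\operatorname{sign}p_\ell(x))$ takes at most $(N(D+1)+2)^N$ values.*

**Proof of Theorem 2.** *Test sets.* Let $\mathcal A$ consist of the sets $\{(i,j):W_{i,j}>1\}$, where $W$ has rank at most $2r$ and no entry equal to $1$. Apply Lemma 4 to the $kd$ polynomials $(UV^\top)_{i,j}-1$ in the $N=2rs$ entries of $U$ and $V$. Each variable occurs in at most $d$ of them, each time with degree one, so we may take $D=d$. Since $2r(d+1)\le2kd+2k\le s^2-1$,

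$$|\mathcal A|\le\big(2rs(d+1)+2\big)^{2rs}\le s^{6rs}. \tag{4}$$

For $P,Q\in\mathcal P$, the set $\{P_{i,j}>Q_{i,j}\}$ has the form $\{G_{i,j}>c\}$ with $\operatorname{rank}(G)\le2r$. In (M1), take $G=P-Q$ and $c=0$. In (M2), write $P=f(H)$ and $Q=f(H')$, and take $G=H-H'$ and $c=\log(Z(H)/Z(H'))$.

A small increase in $c$ leaves the set unchanged and makes $c$ different from zero and from every entry of $G$. Taking $W=G/c$ shows that the set or its complement is in $\mathcal A$. By Equation (1),

$$\|P-Q\|_{\mathrm{TV}}=\max_{A\in\mathcal A}|P(A)-Q(A)|\qquad\text{for all }P,Q\in\mathcal P. \tag{5}$$

*The estimator.* Put $t=2\sqrt{rs\log(s)/n}$. Say that $Q\in\mathcal P$ *fits* if $|Q(A)-Y(A)|\le t$ for every $A\in\mathcal A$. Let $\hat X$ be any member of $\mathcal P$ that fits, or an arbitrary member if none does.

By Hoeffding's inequality (Lemma 5) and Equation (4), the true matrix $X$ fails to fit with probability at most

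$$2|\mathcal A|e^{-2nt^2}\le2s^{6rs}s^{-8rs}=2s^{-2rs}.$$

If $X$ fits, then so does $\hat X$, and Equation (5) gives $\|\hat X-X\|_{\mathrm{TV}}\le2t$. ■

## 5 Discussion

The upper bound uses only the sets on which one member of the model exceeds another. This is why neither the size of the logits nor the marginals of $X$ play a role.

Like the theorems of [RAG] that they recover, our results concern the minimax risk. We do not claim that our estimator runs in polynomial time, and we do not analyze the nuclear norm penalized estimator. A natural next question is whether a polynomial-time algorithm attains the rate of Proposition 3 on all of $\mathcal S$.

## References

[AFR85] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

[CGZ16] X. Chen, A. Guntuboyina, and Y. Zhang. On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17, 2016.

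[CKT24] J. Chhor, O. Klopp, and A. B. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DMR20] L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14, 2020.

[DW13] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[JO20] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. In *NeurIPS*, 2020.

[Mil64] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 15:275–280, 1964.

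[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755, 2008.

[RAG] A. Rathnashyam, M. Mohammadi Amiri, and A. Gittens. Minimax risk of learning low-rank multinomial distributions. Manuscript.

[RBG01] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 14:717–735, 2001.

[RW24] B. Reinke and K. Wang. Hypersurface arrangements with generic hypersurfaces added. arXiv:2412.20869, 2024.

[SAJ04] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133:167–178, 1968.

[Woo96] T. D. Wooley. A note on simultaneous congruences. *Journal of Number Theory*, 58:288–297, 1996.

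[Yat85] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.

## A Proofs

### A.1 Counting sign vectors

**Proof of Lemma 4.** Suppose that $M\ge1$ sign vectors occur, and put $K=N(D+1)+2$. We construct $M^{N+1}$ linearly independent polynomials in a space of dimension $(MK)^N$. This gives $M\le K^N$.

*Points.* Fix a sign vector $\sigma$ that occurs and a grid point $y\in[M]^N$. The function

$$F(x)^2\exp(-\|x-y\|_2^2)$$

tends to zero at infinity and is positive somewhere on the closed set $\{x:\sigma_ip_i(x)\ge0\text{ for all }i\}$. It therefore attains a positive maximum on this set, at a point that we call $x_{\sigma,y}$. Since $F(x_{\sigma,y})\ne0$, all the inequalities are strict there. So $x_{\sigma,y}$ has sign vector $\sigma$ and is an interior point. The gradient vanishes at it, which gives

$$\partial_aF(x)=(x_a-y_a)F(x)\qquad\text{at }x=x_{\sigma,y},\text{ for all }a\in[N]. \tag{6}$$

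*Polynomials.* With $\tau$ ranging over the sign vectors that occur, define

$$g_{\sigma,y}(x)=\prod_{a=1}^N\ \prod_{c\in[M]\setminus\{y_a\}}\Big((x_a-c)F(x)-\partial_aF(x)\Big)\ \cdot\ \prod_{\tau\ne\sigma}\|x-x_{\tau,y}\|_2^2 .$$

Evaluate this at $x_{\sigma',y'}$. By Equation (6), the factor indexed by $(a,c)$ equals $(y'_a-c)F(x_{\sigma',y'})$. Hence the double product is nonzero exactly when $y'=y$. In that case the last product is nonzero exactly when $\sigma'=\sigma$, because points with different sign vectors are distinct. Thus

$$g_{\sigma,y}(x_{\sigma',y'})\ne0\iff(\sigma',y')=(\sigma,y),$$

and the $M\cdot M^N$ polynomials $g_{\sigma,y}$ are linearly independent. Their degree in each variable is at most $N(M-1)(D+1)+2(M-1)<MK$, so they lie in a space of dimension $(MK)^N$. ■

### A.2 Removing the logarithm

This subsection is not used for Theorems 1 and 2.

**Proof of Proposition 3.** Let $\mathcal A$ and $N=2rs$ be as in the proof of Theorem 2. Suppose $\mathcal A$ shatters a set of $v\ge N$ cells, meaning that it cuts out all $2^v$ subsets. Lemma 6, applied to the quadratics $(UV^\top)_{i,j}-1$ for these cells, gives $2^{v/N}\le8ev/N$. Hence $v<8N$, and the VC dimension of $\mathcal A$ is at most $16rs$.

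Put $\delta(Q)=\max_{A\in\mathcal A}|Q(A)-Y(A)|$, and choose $\hat X\in\mathcal P$ with $\delta(\hat X)\le\inf_{Q\in\mathcal P}\delta(Q)+1/n$. Equation (5) gives $\|\hat X-X\|_{\mathrm{TV}}\le2\delta(X)+1/n$. Lemma 7 gives $\mathbf E\,\delta(X)\le4C_0\sqrt{rs/n}$, and the claim follows. ■

## B Mathematical tools

Lemma 5 is used for Theorem 2. Lemmas 6 and 7 are used only for Proposition 3.

**Lemma 5** ([Hoe63])**.** *For a fixed set $A$ and $t>0$, $\Pr(|Y(A)-X(A)|>t)\le2e^{-2nt^2}$.*

**Lemma 6** ([War68])**.** *If $\ell\ge N$, then $\ell$ real polynomials of total degree at most $D$ in $N$ variables realize at most $(4eD\ell/N)^N$ sign vectors in $\{-1,1\}^\ell$.*

**Lemma 7** ([DL01, Chapters 3 and 4])**.** *There is an absolute constant $C_0$ such that every family $\mathcal A$ of VC dimension at most $v$, where $v\ge1$, satisfies $\mathbf E\max_{A\in\mathcal A}|Y(A)-X(A)|\le C_0\sqrt{v/n}$.*
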